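# On the Price of Hypertree Organization for Multiagent Inference on a Loop

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cooperating Bayesian agents are usually organized into a hypertree, and loops are regarded as an obstacle to exact inference. Does the hypertree cost anything? We answer this for $n\ge3$ agents holding positive potentials on a single loop, with disjoint separators of $k\ge2$ states each. Cost is the number of reals transmitted, each a differentiable function of what its sender knows. When every agent needs its exact posterior, the best tree organization costs $2(n-1)(k^2-1)$. The minimum over all organizations is $n(k^2-1)+(n-2)(k-1)$. It is attained, for almost all potentials, by passing separator beliefs around the loop. As $k$ grows, the ratio tends to $2-2/n$, the largest that any task permits when the tree may be chosen freely. We also determine the least cost of finishing in $R\ge n-1$ rounds along the loop, within a factor $1+1/(k+1)$. At $R=n-1$ the hypertree is exactly optimal. (Keywords: multiagent system, organization structure, Bayesian network, loopy propagation, communication complexity)

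## I. INTRODUCTION

When several agents monitor different parts of one uncertain system, each needs the posterior over its own variables given everybody's observations. Xiang and Lesser [11] asked which features of multiply sectioned Bayesian networks (MSBNs) are forced by this task. Their case for the hypertree has two halves. They call a loop of agents *degenerate* if one of its separators is contained in all the others. On nondegenerate loops, they argue that passing beliefs over separators cannot be coherent, that is, exact (their Theorem 11 and Corollary 12). They cut degenerate loops open because a simpler organization is preferable (their basic commitment BC 3). Agents whose subdomains form a single nondegenerate loop must then enlarge their interfaces until a hypertree exists.

This argument is qualitative, although the aim is to limit communication. How much must be sent on a loop? Can a protocol that keeps the loop send less than every hypertree? If so, how many rounds does it need?

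We answer these questions for a single loop with separators of equal size. We count real numbers computed by differentiable functions. Our loop protocols are exact for almost all positive potentials. Our lower bounds apply to every protocol that is exact on some open set of them.

There are three contributions. First, we find the minimum cost exactly. Trees attain it on a loop whose separators are all identical. On the nondegenerate loops that we consider, every tree is strictly more expensive. Second, the gain approaches $2-2/n$, which cannot be exceeded if any tree on the agents is allowed. Third, we prove a lower bound relating cost to rounds, which holds however the messages are coded. For disjoint separators and at least $n-1$ rounds along the loop, a protocol matches it up to the rounding of one integer.

Exactness on a loop is not new in itself. Conditioning achieves it [8], and Weiss [10] showed how nodes on a single loop can correct their beliefs using the messages they receive. Our subject is the least communication that exactness requires. Section IX discusses this and other related work.

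Section II gives the model and Section III the protocols. Section IV reduces the lower bounds to linear algebra, and Sections V–VII prove them. Section VIII finds the same limiting gain when only the probability of the observations is wanted.

## II. OVERVIEW OF LOOP SYSTEMS AND PROTOCOLS

**Definition 1:** Let $n\ge3$, $k,w\ge1$ and $wk\ge2$. The *loop system* $\mathcal L(n,k,w)$ has variables $x_1,\dots,x_n$ with $k$ states each and a variable $u$ with $w$ states. Agent $A_i$ privately holds a strictly positive potential over $(u,x_{i-1},x_i)$. The posterior $P$ is the normalized product of the potentials. Indices of agents, variables and potentials are read modulo $n$.

A potential summarizes an agent's subnet after its observations are entered and its private variables are summed out. Up to scale, all positive potentials arise in this way: take the shared variables to be independent uniform roots, and let each agent observe a private child of its shared variables.

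The separator between $A_i$ and $A_{i+1}$ is $\{u,x_i\}$, where one-state variables are ignored. In the classification of [11, Definition 8], the loop is

- strong degenerate if $k=1$;
- strong nondegenerate if $w=1$;
- weak nondegenerate otherwise.

Write
$$N=wk^2-1,\qquad S=wk-1$$
for the numbers of free parameters in a belief over a subdomain and over a separator.

We store the potential of $A_i$ as a block diagonal matrix $T_i$. It has one $k\times k$ block $T_i^u$ for each state of $u$, with rows indexed by $x_{i-1}$ and columns by $x_i$. Put
$$G_i=T_{i+1}T_{i+2}\cdots T_{i+n-1}.$$
Then
$$P(u,x_{i-1},x_i)\propto T_i^u[x_{i-1},x_i]\;G_i^u[x_i,x_{i-1}].\tag{1}$$
Since $T_i$ is positive on its blocks, $A_i$ can pass smoothly in either direction between its posterior and $G_i$ taken up to scale.

**Definition 2:** A *protocol* has a fixed finite schedule of *transmissions*, grouped into rounds. A transmission carries one real number from one agent to one other agent. This number is a continuously differentiable function of the sender's potential and of the numbers the sender received in earlier rounds. Each agent finally computes an output by a function of the same kind. The *cost* is the number of transmissions. The protocol is *coherent* on a nonempty open set of inputs if, throughout that set, it is defined and each $A_i$ outputs $P(u,x_{i-1},x_i)$.

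This is the model of smooth messages used in [1], [4]. Some regularity is needed, since otherwise one real number could encode a whole table. Proposition 11 gives a comparison in bits that needs none.

Any two agents may communicate unless we say otherwise. A protocol runs *along the loop* if it uses only the links $A_iA_{i+1}$. A *tree protocol* uses only the links of some tree on the agents, whether or not adjacent agents share variables. This includes propagation in a hypertree with enlarged interfaces. *Almost everywhere* means on an open set of inputs whose complement has measure zero.

## III. ON PASSING BELIEFS AROUND A LOOP

### A. The smallest loop

The counterexample Mas3 of [11] has binary variables and arcs $a\to b$, $a\to c$, $b\to d$, $c\to d$. Once $d=d_0$ is observed, it is an instance of $\mathcal L(3,2,1)$. In terms of the prior tables,
$$T_1[a,b]=P(a,b),\quad T_2[b,c]=P(d_0\mid b,c),\quad T_3[c,a]=P(c\mid a).$$

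Let $v_0$ be the uniform distribution over $a$, written as a row vector. For $p=1,\dots,10$, agent $A_p$ computes the distribution $v_p\propto v_{p-1}T_p$ and passes it on. Each message is one number, its odds.

For $p=0,\dots,8$, agent $A_p$ sees both $v_p$ and $v_{p+2}\propto v_pG_p$. The matrix $G_p$ acts on odds as a fractional linear map, and each agent has three argument–value pairs of its own map. These determine the map if the $T_i$ are nonsingular and $v_0,v_3,v_6$ are distinct. For nonsingular $T_i$, distinctness follows from $v_3\ne v_0$, because a $2\times2$ matrix that exchanges two directions has trace zero, whereas $T_1T_2T_3$ is positive.

The conditions are polynomial inequations. They hold for
$$T_1\propto\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad T_2\propto\begin{pmatrix}1&2\\3&1\end{pmatrix},\quad T_3\propto\begin{pmatrix}3&1\\1&3\end{pmatrix},$$
where $v_3\propto(15,13)$. Hence ten separator beliefs make Mas3 coherent for almost all parameters.

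The proof of Theorem 11 in [11] considers the two posterior marginals that the observing agent computes from its own observation. Here that agent sends provisional beliefs, which change with what it receives, and every agent keeps a record of its messages. That proof does not cover such protocols.

### B. Strong nondegenerate loops

We use the classical fact that a projective map is determined by its values on a frame.

**Lemma 3:** Let $z_0,\dots,z_k\in\mathbb R^k$ be row vectors, any $k$ of which are independent. Let $G$ be nonsingular, and let $z'_t=c_tz_tG$ with unknown scalars $c_t\neq0$. Then $c_0G$ is a rational function of the $z_t$ and $z'_t$.

*Proof:* Let $Z$ and $Z'$ have rows $z_1,\dots,z_k$ and $z'_1,\dots,z'_k$. Put $\alpha=z_0Z^{-1}$ and $\alpha'=z'_0Z'^{-1}$. Independence gives $\alpha_t\ne0$ for every $t$. From $Z'=\operatorname{diag}(c_t)ZG$ we get $\alpha'_t=c_0\alpha_t/c_t$. Therefore $Z^{-1}\operatorname{diag}(\alpha'_t/\alpha_t)Z'=c_0G$. ∎

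To save rounds, we run several short chains of messages in parallel, each growing in both directions.

**Proposition 4:** Let $w=1$ and $R\ge n-1$, and put $b=\lceil n(k+1)/(2R-n+2)\rceil$. There is a protocol along the loop, coherent almost everywhere, with at most $R$ rounds and cost
$$nN+(n-2)(k-1)\,b.$$
With no limit on rounds, the cost for $b=1$ is attained using only probability distributions over separators.

*Proof:* Divide $\{0,\dots,n(k+1)-1\}$ into $b$ intervals, each with at most $2R-n+2$ elements. An interval $[p_0,p_1]$ gets its own *chain* of row vectors $v_p$, for $p_0\le p\le p_1+n-1$. The two ends of this range differ by at most $2R$. Choose an index $c$ in it within $R$ of both ends, and let $v_c$ be a fixed public *seed*.

- For $p>c$, agent $A_p$ sends $v_p\propto v_{p-1}T_p$ to $A_{p+1}$ in round $p-c$.
- For $p<c$, agent $A_{p+1}$ sends $v_p\propto v_{p+1}T_{p+1}^{-1}$ to $A_p$ in round $c-p$.

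Vectors are normalized to have sum one, so each costs $k-1$. Those of the second kind may have negative entries. The number of vectors sent is $n(k+1)+b(n-2)$, which gives the stated cost.

Both $A_p$ and $A_{p+1}$ know $v_p$. For each $p\in[p_0,p_1]$, agent $A_p$ therefore knows the pair $v_p$ and $v_{p+n-1}\propto v_pG_p$. Each agent obtains $k+1$ pairs in all. By Lemma 3 and (1), the protocol is coherent wherever the following are nonzero: each $\det T_i$, each normalizing sum, and the determinant of any $k$ first components of one agent's pairs.

Computed from unnormalized vectors, these quantities are rational functions of the matrices and seeds. We show that none vanishes identically, for which arbitrary real matrices may be substituted. For the sums, take identity matrices and positive seeds.

For $k$ selected vectors of $A_i$, take $T_{i+1}=\operatorname{diag}(1,\dots,k)$ and let the other matrices be the identity. Partition the $k$ coordinates among the chains, giving each chain as many as it has selected vectors. Choose its seed to be the indicator vector of its coordinates. Up to permutations and nonzero column factors, the selected vectors form a block diagonal matrix. Each block is $(\lambda^t)$, with distinct positive $\lambda$ and distinct integers $t\ge0$. Such a block is nonsingular, since a nonzero polynomial with $m$ monomials has at most $m-1$ positive roots.

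The product of all the numerators is thus a nonzero polynomial. Fix seeds for which it remains a nonzero polynomial in the matrices. Its zero set is closed and has measure zero.

For the last assertion, use one chain with $c=0$ and a uniform seed. The substitution above applies to this seed, and all messages are positive. ∎

### C. Loops with a common variable

**Proposition 5:** Every $\mathcal L(n,k,w)$ has a protocol along the loop, coherent almost everywhere, of cost $nN+(n-2)S$.

*Proof:* For each state of $u$, run Proposition 4 with $b=1$. If $k=1$, skip this step. Agent $A_i$ now knows each positive block $G_i^u$ up to a separate scale.

For $u=2,\dots,w$, accumulate $\prod_j|\det T_j^u/\det T_j^1|$ along $A_1,\dots,A_n$ and pass the result back. After removing its own factor, $A_i$ knows $|\det G_i^u/\det G_i^1|$, which fixes the relative scales. The total cost is
$$w\,[\,n(k^2-1)+(n-2)(k-1)\,]+2(n-1)(w-1)=nN+(n-2)S.\qquad∎$$

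## IV. ON LINEARIZATION

Differentiating a coherent protocol gives a linear protocol for the following problem.

**Definition 6:** Let $U$ be a real vector space and $W$ an invertible linear map on it. In the *twisted sum problem* $(U,W)$, agent $A_j$ holds $a_j\in U$, for $1\le j\le n$. Extend the inputs to all integers by $a_{j+n}=Wa_j$. Agent $A_i$ must compute
$$y_i=a_{i+1}+\dots+a_{i+n-1}.$$

**Lemma 7:** Let a protocol be coherent near an input at which all $T_i$ are nonsingular. Let $U$ be the space of block diagonal matrices of the same shape with trace zero. Put $Q=T_1\cdots T_n$ and $Wa=QaQ^{-1}$. Then a linear protocol with the same schedule solves $(U,W)$. Moreover, $\dim U=N$ and $\dim\ker(W-I)\ge S$.

*Proof:* Let $Q_0=I$ and $Q_j=T_1\cdots T_j$, so that $Q_{j+n}=QQ_j$. Perturb $T_j$ in the direction $Q_{j-1}^{-1}a_jQ_j$. This expression is unchanged when $j$ is replaced by $j+n$. By the product rule, the differential of $G_i=Q_i^{-1}Q_{i+n-1}$ is
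$$Q_i^{-1}\,y_i\,Q_{i+n-1}.$$
It is proportional to $G_i$ only if $y_i$ is a multiple of $I$, and then $y_i=0$ because its trace is zero. Hence $y_i$ is a linear function of the differential of the normalized $G_i$.

Replace each transmission by its differential. By the chain rule and (1), the result is a linear protocol in which $A_i$ obtains $y_i$.

Finally, the matrices commuting with a given $k\times k$ matrix form a space of dimension at least $k$. Applying this to the $w$ blocks of $Q$ and imposing trace zero gives $\dim\ker(W-I)\ge wk-1$. ∎

Every nonempty open set contains an input with nonsingular $T_i$. So we fix a linear protocol of cost $M$ for $(U,W)$, with $\dim U=N$, and write
$$E=M-nN.$$

A transmission is now a linear functional $f$ on $U^n$. Its *coefficient* $\pi_cf\in U^*$ is defined by $f=(\pi_cf)(a_c)$ on inputs where all agents except $A_c$ hold zero. We deliver the transmissions of each round one at a time, in any order. At any moment, define:

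- $K_i$, the span of the coordinates of $a_i$ and the transmissions that $A_i$ has received;
- $L_i=\{\ell\in U^*:\ell(y_i)\in K_i\}$, the part of its answer that $A_i$ has *learned*;
- $D_j$, the span of $\pi_jf$ over delivered transmissions $f$ sent by $A_j$, which is the part of its input that $A_j$ has *disclosed*.

These are defined for all integer indices, with $D_{j+n}=D_jW^{-1}$ and $L_{i+n}=L_iW^{-1}$. Put
$$\Phi=\sum_{j=1}^n\dim D_j,\qquad \Lambda=\sum_{i=1}^n\dim L_i,\qquad Y_i=\{\ell(y_i):\ell\in U^*\}.$$
A transmission to $A_i$ is *auxiliary* if it lies outside $K_i+Y_i$ just before delivery.

**Lemma 8:**

1. If $f\in K_i$ and $c\not\equiv i\pmod n$, then $\pi_cf\in D_c$. In particular, $L_i\subseteq D_{i+1}\cap\dots\cap D_{i+n-1}$. At the end, $\Phi=\Lambda=nN$.
2. At any moment, at least $\Phi$ transmissions have been delivered and at least $nN-\Lambda$ remain. Hence $\Phi-\Lambda\le E$.
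3. At most $E$ transmissions are auxiliary.

*Proof:* The first claim of part 1 holds initially. A transmission from $A_c$ preserves it by the definition of $D_c$. A transmission from any other agent preserves it by induction. The rest of part 1 follows from $\pi_c(\ell(y_i))=\ell$ for $i<c<i+n$ and from correctness.

Both $\Phi$ and $\Lambda$ start at zero, and one transmission raises each by at most one. This gives part 2. An auxiliary transmission leaves $K_i\cap Y_i$ unchanged, so at least $nN$ transmissions are not auxiliary. ∎

## V. ON HYPERTREE ORGANIZATION

**Proposition 9:** Every coherent tree protocol for $\mathcal L(n,k,w)$ costs at least $2(n-1)N$. This cost is attained on all inputs, along the loop, in $n-1$ rounds.

*Proof:* Take a link of the tree and agents $A_j,A_i$ on opposite sides. In the linear protocol, let only $a_j$ be nonzero. If all transmissions crossing the link towards $A_i$ vanish, then $A_i$ sees only zeros and cannot output $y_i\ne0$. So there are at least $N$ such transmissions. This applies to both directions of all $n-1$ links.

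Conversely, for $1\le i<n$, let $A_i$ send the normalized $T_1\cdots T_i$ to $A_{i+1}$, and let $A_{i+1}$ send the normalized $T_{i+1}\cdots T_n$ to $A_i$. The two sweeps run in parallel, and each agent obtains $G_i$ up to scale. ∎

This protocol is ordinary propagation in the hypertree obtained by adding $x_n$ to every subdomain. The next observation limits what any organization can gain over trees.

**Proposition 10:** For any task on $n$ agents, a protocol of cost $M$ can be simulated by a tree protocol of cost at most $(2-2/n)M$.

*Proof:* Some agent sends or receives at least $2M/n$ of the transmissions. Relay all the others through it. ∎

The gap between Propositions 5 and 9 does not depend on requiring tree protocols to be differentiable.

**Proposition 11:** Fix a closed ball $B$ of inputs on which the protocol of Proposition 5 is defined and all $T_i$ are nonsingular. Suppose that all posteriors are required within $\varepsilon$ on $B$. As $\varepsilon\to0$, it suffices to send
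$$(nN+(n-2)S)\log_2(1/\varepsilon)+O(1)$$
bits along the loop. A deterministic tree protocol with a fixed schedule of bits, computed by arbitrary functions, needs $2(n-1)N\log_2(1/\varepsilon)-O(1)$ bits. The constants depend on $n,k,w$ and $B$.

*Proof:* On $B$, the exact transmissions range over a compact set, near which all functions of the protocol are Lipschitz. It therefore suffices to round each transmission to a grid whose mesh is a small constant times $\varepsilon$.

For the lower bound, take $A_j,A_i$ on opposite sides of a link. Fix all potentials except $T_j$ at the center of $B$. By the proof of Lemma 7, the map from $T_j$ to the posterior of $A_i$ has a differential of rank $N$. Its image thus contains $\Omega(\varepsilon^{-N})$ points more than $2\varepsilon$ apart. The bits crossing the link towards $A_i$ determine that agent's output, so they must distinguish these points. Sum over links and directions. ∎

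## VI. ON THE MINIMUM COST

Each agent must receive $N$ numbers, which accounts for the term $nN$. The remaining term comes from the fixed vectors of $W$, on which all agents need the same ordinary sum. For that task, called all-reduce, the count of $2(n-1)$ per coordinate is known for schemes without coding [7]. We need a version for linear protocols that counts auxiliary transmissions.

**Proposition 12:** $E\ge(n-2)\dim\ker(W-I)$.

*Proof:* Restrict all inputs to $\ker(W-I)$, and let $d$ be its dimension. A transmission that was not auxiliary does not become so. By Lemma 8(3), it suffices to show that the restricted protocol has at least $(n-2)d$ auxiliary transmissions.

All spaces below refer to the restricted protocol. Let $\sigma=a_1+\dots+a_n$, and let $Y$ be the space of functionals $\ell(\sigma)$. Then $K_i+Y_i=K_i+Y$.

We construct spaces $K_i^\circ$, initially equal to $K_i$, and a set $H\subseteq Y$, initially empty, such that
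$$K_i+\langle H\rangle=K_i^\circ+\langle H\rangle,\qquad K_i^\circ\cap Y=0.\tag{2}$$
When $f$ goes from $A_j$ to $A_i$, choose $f^\circ\in K_j^\circ$ with $f-f^\circ\in\langle H\rangle$.

- If $f$ is auxiliary, then $f^\circ\notin K_i^\circ+Y$. Add $f^\circ$ to $K_i^\circ$.
- Otherwise $f^\circ=\kappa+\ell(\sigma)$ for some $\kappa\in K_i^\circ$. Add $\ell(\sigma)$ to $H$.

Both steps preserve (2). At the end $Y\subseteq K_i$, so (2) implies that $H$ spans $Y$.

Let $D_c^\circ$ be the span of $\pi_cf^\circ$ over the auxiliary transmissions of $A_c$. As in Lemma 8(1), $\pi_c$ maps $K_i^\circ$ into $D_c^\circ$ whenever $i\ne c$. If $\ell(\sigma)=f^\circ-\kappa$ entered $H$ on a transmission from $A_j$ to $A_i$, then $\ell\in D_c^\circ$ for all $n-2$ agents $c\notin\{i,j\}$.

Choose $d$ independent members of $H$. Counting their memberships gives $\sum_c\dim D_c^\circ\ge(n-2)d$. The left side is at most the number of auxiliary transmissions. ∎

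Combining Lemma 7 with Propositions 5, 9 and 12 gives the first main result.

**Theorem 13:** In $\mathcal L(n,k,w)$, every protocol that is coherent on a nonempty open set costs at least
$$n(wk^2-1)+(n-2)(wk-1).$$
A protocol along the loop attains this cost and is coherent almost everywhere. The best tree protocol costs exactly $(n-2)wk(k-1)$ more. Hence a tree is optimal in this family if and only if the loop is degenerate.

For $w=1$, the ratio of the two costs is $2(n-1)(k+1)/(n(k+2)-2)$. It tends to $2-2/n$ as $k\to\infty$, so Proposition 10 is tight for every $n\ge3$.

For $w=1$ and $k\ge3$, the exceptional inputs cannot be removed within Definition 2. Take every $T_i=I+J$, where $J$ is the all-ones matrix. Then $\dim\ker(W-I)=(k-1)^2$, so a protocol coherent near this input costs at least $nN+(n-2)(k-1)^2$.

## VII. ON THE NUMBER OF ROUNDS

The cheapest protocol of Proposition 4 is slow. We now show that this is necessary. By Lemma 8, a cheap protocol keeps disclosure only slightly ahead of learning, and this limits how much can be disclosed in one round.

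Order each round in two phases. In the first, keep delivering transmissions that would be auxiliary until there are none. In the second, deliver the rest. All first phases together raise $\Phi$ by at most $E$.

Let $\gamma_t$ be the increase of $\Phi$ in the second phase of round $t$. Write $\Phi(t)$ and $\Lambda(t)$ for the values after round $t$, and put $\theta=E/(n-2)$. Then
$$\Phi(t)\le(n-2)\theta+\gamma_1+\dots+\gamma_t.\tag{3}$$

**Lemma 14:** For every round $t$, we have $\gamma_t\le\Lambda(t)-\Lambda(t-1)$ and $\gamma_t\le2\theta$.

*Proof:* Let $f$ go from $A_j$ to $A_i$ in the second phase, with indices chosen so that $i<j<i+n$. Then $f=\kappa+\ell(y_i)$, where $A_i$ knows $\kappa$ at the end of the first phase.

If $\ell\in L_i$ when $f$ is delivered, then $f\in K_i$ already, and $D_j$ does not grow by Lemma 8(1). Otherwise $\Lambda$ grows. This proves the first inequality.

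For the second, take all spaces at the end of the first phase, and write $D[p,q]=D_p\cap\dots\cap D_q$. Since $f\in K_j$ and $\kappa\in K_i$, Lemma 8(1) gives
$$\pi_jf\in\ell+D_j,\qquad \ell=\pi_cf-\pi_c\kappa\in D_c\quad(i<c<i+n,\ c\ne j).$$

Fix $h\in\{1,\dots,n-2\}$ and put $h'=n-1-h$. There are $n-2$ indices $c$ in the display. Either at least $h$ of them precede $j$, or at least $h'$ follow it. Hence $\ell$ lies in $D[j-h,j-1]$ or in $D[j+1,j+h']$. After the whole second phase, the disclosed space of $A_j$ is therefore contained in
$$D_j+D[j-h,j-1]+D[j+1,j+h'].$$
Its dimension has grown by at most
$$\big(\dim D[j-h,j-1]-\dim D[j-h,j]\big)+\big(\dim D[j+1,j+h']-\dim D[j,j+h']\big).$$

Let $\mu(h)=\sum_{j=1}^n\dim D[j+1,j+h]$. The summands have period $n$ in $j$, so summing over $j$ gives
$$\gamma_t\le\mu(h)-\mu(h+1)+\mu(h')-\mu(h'+1).$$
Sum this over $h=1,\dots,n-2$. Both differences telescope, and
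$$(n-2)\gamma_t\le2\big(\mu(1)-\mu(n-1)\big).$$
Here $\mu(1)=\Phi$, and $\mu(n-1)\ge\Lambda$ by Lemma 8(1). Lemma 8(2) bounds the right side by $2E$. ∎

**Proposition 15:** A coherent protocol for $\mathcal L(n,k,w)$ with $R$ rounds costs at least
$$nN\Big(1+\frac{n-2}{2R+n-2}\Big).$$
If it runs along the loop and $R\ge n-1$, it costs at least
$$nN\Big(1+\frac{n-2}{2R-n+2}\Big).$$

*Proof:* By (3) and Lemma 14, $nN=\Phi(R)\le(2R+n-2)\theta$. This is the first bound. For the second we show that $nN\le(2R-n+2)\theta$.

Let $g=\lfloor n/2\rfloor$, and let $Z_j(t)\subseteq U$ be the common kernel of $D_j$ after round $t$. Suppose that only $a_j$ is nonzero and that $a_j\in Z_j(t)$. By the definition of $D_j$ and Lemma 8(1), all transmissions of the first $t$ rounds vanish. After round $t+\tau$, agents farther than $\tau$ from $A_j$ along the loop have then seen only zeros.

Every agent has another at distance $g$. Taking $t=0$ shows that nothing is learned before round $g$. Taking $t=R-g+1$ shows that $Z_j(R-g+1)=0$. Hence
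$$\gamma_1=\dots=\gamma_{g-1}=0,\qquad\Phi(R-g+1)=nN.$$

*[Even $n$]* Here $n=2g$, and (3) gives
$$nN\le(n-2)\theta+2\theta(R-2g+2)=(2R-n+2)\theta.$$

*[Odd $n$]* Here $n=2g+1$, and agents at distance $g$ are joined by a unique shortest path. A *ray* starting at time $t$ consists of $g$ slots along such a path. Slot $\tau$ holds the transmissions that cross the $\tau$th link, in the direction of the path, in round $t+\tau$. The $2n$ rays starting at a given time have disjoint slots. On an input of the kind just considered, if one slot of a ray from $A_j$ carries only zeros, then the agent at its far end sees only zeros through round $t+g$.

Take $t=0$ and a ray from $A_j$ to $A_i$, with $i<j<i+n$. Any $a_j$ annihilated by one slot is annihilated by $L_i$ as it stands after round $g$. So each slot holds at least $\dim L_i$ transmissions. Two rays end at each agent, so the first $g$ rounds contain at least $(n-1)\Lambda(g)$ transmissions. Lemma 8(2) gives $M\ge nN+(n-2)\Lambda(g)$, and therefore
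$$\gamma_g\le\Lambda(g)\le\theta.$$

Now take $t=R-g$. By correctness, each slot of each ray from $A_j$ holds at least $\dim Z_j(t)$ transmissions. The last $g$ rounds thus contain at least $(n-1)(nN-\Phi(t))$ transmissions, and the earlier rounds contain at least $\Phi(t)$. Hence
$$nN-\Phi(R-g)\le\theta.$$

Since $R\ge2g$, these two estimates and (3) give
$$nN\le\theta+(n-2)\theta+\theta+2\theta(R-2g)=(2R-n+2)\theta.\qquad∎$$

Propositions 4 and 15 and Theorem 13 together give the second main result.

**Theorem 16:** Let $k\ge2$ and $R\ge n-1$. Let $C_R$ be the least cost of a protocol for $\mathcal L(n,k,1)$ that runs along the loop, has at most $R$ rounds and is coherent almost everywhere. Put
$$\beta=\max\Big\{1,\ \frac{n(k+1)}{2R-n+2}\Big\}.$$
Then
$$(n-2)(k-1)\,\beta\ \le\ C_R-n(k^2-1)\ \le\ (n-2)(k-1)\,\lceil\beta\rceil.$$
The lower bound needs coherence only on a nonempty open set.

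The bounds on $C_R$ agree when $\beta$ is an integer, and always differ by a factor below $1+1/(k+1)$. At $R=n-1$ we have $\beta=k+1$ and $C_R=2(n-1)(k^2-1)$. Thus no protocol along the loop is cheaper than the hypertree of Proposition 9 without also being slower.

For the binary triangle, integrality closes the gap. The minimum is 12 in two rounds, 11 in three or four rounds, and 10 in five or more.

Extra links do not remove the delay. If $R=o(n)$, the first bound of Proposition 15 is $(2-o(1))nN$. Gaining a constant factor over trees therefore takes $\Omega(n)$ rounds in any organization.

## VIII. ON THE PROBABILITY OF THE OBSERVATIONS

One might suspect that the gain arises only because every agent wants a whole table. Suppose instead that $w=1$ and that $A_n$ alone wants the normalizing constant $\operatorname{tr}(T_1\cdots T_n)$, which is the probability of the observations.

We use Abelson's bound [1]. Suppose that two parties holding $\xi$ and $\eta$ exchange $r$ reals, after which one of them outputs $F(\xi,\eta)$, on an open set of inputs. If all functions used are twice continuously differentiable, then the matrix $\partial^2F/\partial\xi\,\partial\eta$ has rank at most $r$ there. The protocol below is a distributed form of periodic Hessenberg reduction [3].

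**Proposition 17:** With twice continuously differentiable functions, computing the normalizing constant of $\mathcal L(n,k,1)$ on a nonempty open set costs at least $nk^2/2$, and at least $(n-1)k^2$ on a tree. Along the loop it can be computed almost everywhere at cost at most $nk(k-1)/2+(n-1)(2k-1)$.

*Proof:* Any division of the agents into two groups separates some $A_i$ from $A_{i+1}$. Fix the other matrices at nonsingular values. The trace is then a nondegenerate bilinear form in $T_i$ and $T_{i+1}$, so at least $k^2$ transmissions cross the division. Applying this to single agents and to tree links gives the two lower bounds.

For the protocol, let $v_0=(1,0,\dots,0)$. For $p=1,\dots,nk-1$, put $t=\lfloor p/n\rfloor$. Agent $A_p$ computes $v_{p-1}T_p$ and clears its first $t$ entries by subtracting multiples of $v_{p-n},\dots,v_{p-tn}$. It scales the next entry to one, calls the result $v_p$, and sends the remaining $k-1-t$ entries to $A_{p+1}$. This costs at most $k(k-1)/2$ per link. All pivots equal one when $T_1=\dots=T_{n-1}=I$ and $T_n$ shifts coordinates cyclically to the right. Hence they are nonzero almost everywhere.

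For $0\le i<n$, let $B_i$ have rows $v_i,v_{i+n},\dots,v_{i+(k-1)n}$, and put $B_n=B_0$. Agent $A_i$ knows $H_i=B_{i-1}T_iB_i^{-1}$. By construction, $H_1,\dots,H_{n-1}$ are lower triangular, and $H_n$ is zero above its first superdiagonal.

The required trace equals $\operatorname{tr}(H_1\cdots H_n)$. To evaluate it, $A_n$ needs only the diagonal and first subdiagonal of $H_1\cdots H_{n-1}$. These $2k-1$ entries depend only on the same entries of the factors, so they can be accumulated along $A_1,\dots,A_n$. ∎

The ratio between the best tree and the best protocol again tends to $2-2/n$ as $k\to\infty$.

## IX. CONCLUSION

For single loops with separators of equal size, we have found how far the hypertree organization of [11] can be improved. On a strong degenerate loop it cannot be improved at all, so BC 3 loses nothing there. On the nondegenerate loops, keeping the loop is strictly cheaper for almost all potentials, by a factor approaching $2-2/n$. Theorem 16 gives the price of this saving in rounds.

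Several earlier methods are exact on a loop. Conditioning on one separator [8] carries a table indexed by that separator through the opened loop, as the hypertree of Proposition 9 does. Weiss [10] related loopy propagation to powers of the matrix product around the loop, and the idea of correcting beliefs from the received messages is his. The loop corrections of Mooij and Kappen [5] are also exact on a single loop. These works do not determine the least communication required.

Related comparisons of rings with trees occur outside inference. Alon, Efremenko and Sudakov [2] obtain the same limiting factor for testing equality on Hamiltonian networks, by combinatorial methods. Zhou and Sun [12] bound the rate of coded all-reduce on rings and complete networks within a factor of two.

The closest protocol is that of Munim and Ramamoorthy [6]. It approximates a sum in $c+n-2$ one-way rounds, at $1+(n-2)/c$ times the cost of receiving the answer. One of their constructions decodes, in our terms, a twisted sum with $W$ near the identity, and Proposition 4 has the same overhead of $n-2$ messages per chain. In inference, the twist is supplied by the potentials, so the answer is exact. Their general lower bound corresponds to our term $nN$. Propositions 12 and 15 bound the cost above that term. The first bound of Proposition 15 is similar in spirit to Snir's tradeoff between the size and depth of prefix circuits [9], but it allows coding across coordinates.

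The loop protocols have limitations. They fail on a set of measure zero. Their decoding is ill conditioned when successive beliefs nearly coincide, and Proposition 11 establishes a saving in bits only at high precision. We have also treated each potential as an unrestricted table. The minimum cost for several interlocking loops, or for potentials with known sparse structure, is not determined here.

## REFERENCES

[1] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27(2):384–392, 1980.

[2] N. Alon, K. Efremenko, and B. Sudakov. Testing equality in communication graphs. *IEEE Trans. Information Theory*, 63(11):7569–7574, 2017.

[3] A. Bojanczyk, G.H. Golub, and P. Van Dooren. The periodic Schur decomposition: algorithms and applications. In *Proc. SPIE 1770*, pages 31–42, 1992.

[4] Z.-Q. Luo and J.N. Tsitsiklis. On the communication complexity of distributed algebraic computation. *J. ACM*, 40(5):1019–1047, 1993.

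[5] J.M. Mooij and H.J. Kappen. Loop corrections for approximate inference on factor graphs. *J. Machine Learning Research*, 8:1113–1143, 2007.

[6] S. Munim and A. Ramamoorthy. Communication-efficient distributed training via ring-based coded approximate all-reduce. arXiv:2609.23898, 2026.

[7] P. Patarasuk and X. Yuan. Bandwidth optimal all-reduce algorithms for clusters of workstations. *J. Parallel and Distributed Computing*, 69(2):117–124, 2009.

[8] J. Pearl. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann, 1988.

[9] M. Snir. Depth-size trade-offs for parallel prefix computation. *J. Algorithms*, 7(2):185–201, 1986.

[10] Y. Weiss. Correctness of local probability propagation in graphical models with loops. *Neural Computation*, 12(1):1–41, 2000.

[11] Y. Xiang and V. Lesser. On the role of multiply sectioned Bayesian networks to cooperative multiagent systems. *IEEE Trans. Systems, Man, and Cybernetics, Part A*, 33(4):489–501, 2003.

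[12] Y. Zhou and H. Sun. On the computation rate of all-reduce. arXiv:2602.22482, 2026.
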